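\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\Prox}{\mathrm P}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the uncomputability of the modulus of averagedness of limiting operators of convex quadratic programs}
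\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The limiting operator of an averaged iteration sends each starting point to its limit. Song and Wang showed that its modulus of averagedness lies in $[1/2,1]$ when the fixed point set is nonempty and proper. We prove that no algorithm can locate the modulus in a uniformly shorter interval, even for the proximal operator of a convex quadratic program with rational data. For each $\eps\in(0,1/4)$, it is undecidable whether the modulus is at most $1/2+\eps$ or at least $1-\eps$, already in a family of programs in which only the right-hand side of the constraints varies. Both ends of the gap are sharp: for these programs the value $1/2$ can be recognized by an algorithm, and the modulus is always an algebraic number less than $1$. For rational linear programs the modulus can be computed exactly.
\end{abstract}

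{\small
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 47H09, 03D35; Secondary 47H05, 90C20.

\noindent\textbf{Keywords:} Averaged operator, Hilbert's tenth problem, limiting operator, modulus of averagedness, proximal operator, quadratic program.
}

\section{Introduction}

In this paper
$$
X=\RR^d\text{ is a Euclidean space with inner product }\scal{\cdot}{\cdot}\text{ and norm }\|\cdot\|,
$$
$\Id$ is the identity, and $\NN=\{0,1,2,\dots\}$. For a nonempty closed convex set $C$, we write $P_C$ for its projection and $\iota_C$ for its indicator function. Two notions are central to what follows.

\begin{definition}[modulus of averagedness \cite{BBM}]
Let $T:X\to X$ be nonexpansive, i.e., $1$-Lipschitz. For $\alpha\in(0,1]$, $T$ is $\alpha$-averaged if $T-(1-\alpha)\Id$ is $\alpha$-Lipschitz. The infimum $k(T)$ of all such $\alpha$ is the modulus of averagedness of $T$.
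\end{definition}

For $\alpha\in(0,1]$, being $\alpha$-averaged is equivalent to $k(T)\leqslant\alpha$, and also to
\begin{equation}\label{e:ave}
(\forall x,y\in X)\quad
\frac{1-\alpha}{\alpha}\|(x-y)-(Tx-Ty)\|^2\leqslant\|x-y\|^2-\|Tx-Ty\|^2 .
\end{equation}
If $k(T)<1$ and $\Fix T\neq\varnothing$, then every orbit $(T^nx)_{n\in\NN}$ converges to a fixed point; see \cite{BC}.

\begin{definition}[limiting operator \cite{SW}]
If $k(T)<1$ and $\Fix T\neq\varnothing$, the limiting operator of $T$ is $T_\infty:x\mapsto\lim_{n\to\infty}T^nx$.
\end{definition}

Song and Wang observed that $k(T_\infty)$ detects whether the iteration always selects the nearest fixed point.

\begin{fact}\label{f:SW}
\emph{\cite[Proposition 3.14 and Theorem 3.15]{SW}}
Suppose that $k(T)<1$ and $\Fix T\neq\varnothing,X$. Then $k(T_\infty)\in[1/2,1]$. Moreover, $k(T_\infty)=1/2$ if and only if $T_\infty=P_{\Fix T}$.
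\end{fact}

A Douglas--Rachford operator on $\RR^2$ with $k(T_\infty)>1/2$ appears in \cite[Example 3.19]{SW}. For a single step of an iteration, much more is known. There are explicit formulae for the modulus of a product of two linear projections \cite{BBM}, of resolvents and proximal operators \cite[Section 6]{SW}, and of matrices \cite{LSW}. One may therefore hope for a formula for $k(T_\infty)$, or at least for a better estimate than Fact~\ref{f:SW}, when $T$ is given explicitly. We test this on one of the most explicit nonlinear classes.

\begin{definition}[quadratic program]\label{d:qp}
By a quadratic program we mean a function
$$
f(x)=\tfrac12\scal{x}{Qx}+\scal{q}{x}+\iota_C(x),\qquad C=\{x\in X\mid Ax\leqslant b\},
$$
where $Q$ is symmetric positive semidefinite and $\argmin f\neq\varnothing,X$. It is rational if $Q,q,A,b$ have rational entries, and linear if $Q=0$. We put
$$
\Prox_f(x):=\argmin_{y\in X}\big\{f(y)+\tfrac12\|y-x\|^2\big\},\qquad
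k_\infty(f):=k\big((\Prox_f)_\infty\big).
$$
\end{definition}

Since $k(\Prox_f)\leqslant1/2$ and $\Fix\Prox_f=\argmin f$, Fact~\ref{f:SW} applies. The operator $(\Prox_f)_\infty$ gives the limit of the proximal point algorithm as a function of its starting point.

\emph{Our aim is to show that the interval in Fact~\ref{f:SW} is the best uniform estimate that any algorithm can give for rational quadratic programs. For every $\eps\in(0,1/4)$ and every recursively enumerable set $H\subseteq\NN$, we construct rational quadratic programs $(f_p)_{p\in\NN}$, differing only in the vector $b$, such that}
$$
p\notin H\ \Rightarrow\ k_\infty(f_p)\leqslant\tfrac12+\eps,
\qquad\qquad
p\in H\ \Rightarrow\ k_\infty(f_p)>1-\eps .
$$
\emph{We also show that $\eps$ cannot be removed from either end of the gap, and that the quadratic term cannot be dropped.}

The closest lower bounds for quadratic programs that we know of concern complexity. Verifying a first-order method over a prescribed number of steps is NP-hard \cite{RS}, and computing the Lipschitz constant of a parametric solution map is APX-hard \cite{LLY}. For general piecewise affine maps, undecidability is classical and comes from simulating Turing machines \cite{BBKT,KCG}. Those constructions do not yield proximal operators, whose linear parts must be symmetric and positive semidefinite. We start instead from Hilbert's tenth problem and borrow two ideas. Karimov, Kelmendi, Ouaknine and Worrell \cite{KKOW} encode integer unknowns as the times at which a linear orbit visits a target; their polynomial equation is built into an algebraic set of starting points. Denef \cite{Denef} and Pheidas \cite{Pheidas} recover multiplication from addition and multiplication by powers of a prime, and this lets us work with polyhedra only. Our main task is to build a single convex program that converts such visits into a gap for the modulus, which is a worst case over all pairs of starting points.

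Section~\ref{s:visit} contains the preliminaries and an undecidable problem on visits to polyhedra. In Section~\ref{s:program} we construct the programs and study their orbits. The main result, Theorem~\ref{t:gap}, is proved in Section~\ref{s:gap}. Section~\ref{s:sharp} gives the positive results that make it sharp.

\section{Orbits and visits}\label{s:visit}

\subsection{Auxiliary results}

Let $f$ be a quadratic program and $T=\Prox_f$. We regard each constraint as an affine function $\gamma$ required to satisfy $\gamma\leqslant0$. It is \emph{active} at $x\in C$ if $\gamma(x)=0$, and $I(x)$ denotes the set of constraints active at $x$. By the Karush--Kuhn--Tucker theorem, $x_n=Tx_{n-1}$ if and only if $x_n\in C$ and
\begin{equation}\label{e:kkt}
x_{n-1}=(\Id+Q)x_n+q+\sum_{\gamma\in I(x_n)}\lambda_\gamma\nabla\gamma
\quad\text{for some }\lambda_\gamma\geqslant0 .
\end{equation}
We call the $\lambda_\gamma$ multipliers at time $n$, and give inactive constraints the multiplier $0$. For a set $I$ of constraints put
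$$
S_I:=\{\nabla\gamma\mid\gamma\in I\}^\perp,\qquad
B_I:=P_{S_I}(\Id+P_{S_I}QP_{S_I})^{-1}P_{S_I}.
$$
The matrix $B_I$ is symmetric with spectrum in $[0,1]$, and it is rational if $f$ is.

\begin{lemma}\label{l:cells}
For any sets of constraints $I_1,\dots,I_N$, the \emph{cell}
$$
\{x\in X\mid I(T^nx)=I_n\text{ for }1\leqslant n\leqslant N\}
$$
is convex, and $T^N$ is affine on it with linear part $B_{I_N}\cdots B_{I_1}$.
\end{lemma}

\begin{proof}
A convex combination of two sequences that satisfy \eqref{e:kkt} with the same active sets is again such a sequence. This gives convexity. If $I(Tx)=I(Tx')=I$, then $e:=Tx-Tx'\in S_I$, and \eqref{e:kkt} gives $x-x'-(\Id+Q)e\in S_I^\perp$. Hence $e=B_I(x-x')$. Now iterate.
\end{proof}

\begin{fact}[Davis--Putnam--Robinson--Matiyasevich]\label{f:mrdp}
\emph{\cite{Mat}}
For every recursively enumerable $H\subseteq\NN$ there is a polynomial $\pi$ with integer coefficients such that $p\in H$ if and only if $\pi(p,a_1,\dots,a_r)=0$ for some $a_1,\dots,a_r\in\NN$.
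\end{fact}

The next lemma is a form of the Denef--Pheidas argument \cite{Denef,Pheidas}. We include its short proof.

\begin{lemma}\label{l:arith}
Let $H\subseteq\NN$ be recursively enumerable. There is a finite system of equations that is solvable in $\NN$ if and only if $p\in H$, and that consists of the equation $a_0=p$, linear equations with fixed integer coefficients, and equations $b=2^ea$ between unknowns $a,b,e$.
\end{lemma}

\begin{proof}
By Fact~\ref{f:mrdp}, after introducing unknowns for the monomials, it suffices to express the relation $c=ab$. Put $e=a+b+c+1$ and $D=2^e-1$. We claim that $c=ab$ if and only if there are $s,u,v\in\NN$ with
\begin{equation}\label{e:mult}
2^s-1=Da+D^2u,\qquad (2^s-1)b=Dc+D^2v .
\end{equation}
If $c=ab$, take $s=ea$, obtain $u$ by expanding $2^s=(1+D)^a$, and let $v=bu$. Conversely, \eqref{e:mult} gives $ab-c=D(v-bu)$, while $|ab-c|<2^{a+b+c}\leqslant D$. Thus $c=ab$. Finally, after expanding $D$, the equations \eqref{e:mult} are linear in the unknowns and in terms such as $2^sb$ and $2^{2e}u$. Introduce new unknowns for these terms and their exponents.
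\end{proof}

\subsection{The visiting problem}

On a space $Y=\RR^{d_1}\times\RR^{d_2}$ consider the affine bijection
$$
F(t,y):=\big(t-(1,\dots,1),\,y/2\big).
$$
We call the coordinates of $t$ \emph{drifting} and those of $y$ \emph{decaying}.

\begin{proposition}\label{p:visit}
Let $H\subseteq\NN$ be recursively enumerable. There are a space $Y$ as above, an integer $m\geqslant1$, and sets $U_1(p),\dots,U_m(p)\subseteq Y$ for $p\in\NN$ such that the following hold:
\begin{enumerate}
\item $U_j(p)$ is given by a finite list of strict affine inequalities with rational coefficients. Only their constant terms depend on $p$, and they do so affinely.
\item All drifting coordinates are positive on $U_j(p)$.
\item $p\in H$ if and only if there are $\xi\in Y$ and $n_1,\dots,n_m\in\ZZ$ with $F^{n_j}\xi\in U_j(p)$ for all $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a coordinate $y$, write $y[n]$ for its value at $F^n\xi$. Start with one drifting coordinate $t^0$. To each unknown $a$ of Lemma~\ref{l:arith} assign two times $n_a,n_a'\in\ZZ$, and represent it as
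$$
a=t^0[n_a]-t^0[n_a']=n_a'-n_a .
$$
Since these numbers are integers, $a\geqslant0$ can be written as $a>-1$, and a linear equation $L=0$ as $-1<L<1$. For each equation $b=2^ea$ take two new decaying coordinates $y,\tilde y$ and require
$$
b-1<y[n_e],\qquad y[n_e']<a,\qquad \tilde y[n_e]<b+1,\qquad a<\tilde y[n_e'] .
$$
We have $y[n_e]=2^ey[n_e']$, and likewise for $\tilde y$. So these inequalities can be met exactly when $b-1<2^ea<b+1$, i.e., $b=2^ea$. List all the times as $n_1,\dots,n_m$. Then $p\in H$ if and only if some $\xi$ and some times satisfy a finite list of inequalities
\begin{equation}\label{e:sum}
\ell_1(F^{n_1}\xi)+\dots+\ell_m(F^{n_m}\xi)<0
\end{equation}
with affine $\ell_j$. Adding a constant to $t^0$ does not affect them, so we may also require $t^0[n_j]>0$ for all $j$.

For each inequality \eqref{e:sum} take new drifting coordinates $t^1,\dots,t^m$, and put $t^{m+1}:=t^1$. The differences $t^j-t^{j+1}$ are constant along orbits of $F$, have sum $0$, and are otherwise arbitrary. Hence \eqref{e:sum} holds if and only if these coordinates can be chosen so that, for each $j$, the inequality $\ell_j<t^j-t^{j+1}$ holds at time $n_j$. A common shift makes them positive at all the times $n_j$. Let $U_j(p)$ be defined by all the inequalities imposed at time $n_j$, including the positivity requirements.
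\end{proof}

\section{The quadratic programs}\label{s:program}

In this section we fix $H$, the objects of Proposition~\ref{p:visit}, and integers $M\geqslant2$ and $K\geqslant1$. Put
$$
\nu_0:=(0,1),\qquad \nu_i:=(1,i/M^2)\quad(1\leqslant i\leqslant M).
$$
The programs have a distinguished variable $z\in\RR^2$. When a constraint with normal $\nu_i$ in $z$ is active, a perturbation of $z$ is approximately projected onto $\nu_i^\perp$. Projecting in turn onto $\nu_1^\perp,\dots,\nu_M^\perp$ rotates a vector with little loss of length, which forces a modulus close to $1$. We arrange that this happens along some orbit if $p\in H$. If $p\notin H$, an orbit can use two of these normals only if it uses two simultaneously or also uses $\nu_0$. In either event the perturbation is almost erased.

\subsection{Construction}

\paragraph{Variables and objective.}
We write $x=(u,z)$ with $z=(z_1,z_2)\in\RR^2$. The vector $u$ consists of
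\begin{itemize}
\item a point $\xi_r=(t_r,y_r)\in Y$ and real \emph{flags} $c_{r,1},\dots,c_{r,m}$, for $1\leqslant r\leqslant 2M-1$;
\item real variables $h,w_1,\dots,w_M$;
\item three real variables $g_{\gamma,1},g_{\gamma,2},g_{\gamma,3}$ for each gate $\gamma$ defined below.
\end{itemize}
The objective is the sum of all coordinates of all the $t_r$, plus
$$
\frac12\Big(\sum_r\|y_r\|^2+\sum_{r,j}c_{r,j}^2+h^2+\sum_iw_i^2
+\sum_\gamma\big(g_{\gamma,1}^2+3g_{\gamma,2}^2+7g_{\gamma,3}^2\big)\Big).
$$
There are four kinds of constraints.

\paragraph{Sign constraints.}
These are $t_r\geqslant0$, $h\geqslant0$ and $w_i\geqslant0$.

\paragraph{Gates.}
A gate is a constraint
$$
\gamma:=a_\gamma+g_{\gamma,1}+g_{\gamma,2}+g_{\gamma,3}-R\leqslant0 .
$$
It comes with a list of strict affine inequalities $\ell<0$, called its \emph{guards}. The guards are not themselves constraints. For $1\leqslant s\leqslant2M$, let $(\mathrm G_s)$ be the condition
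$$
c_{r,j}>0\ \text{ for all }r<s\text{ and all }j,\qquad c_{r,j}<0\ \text{ for all }r\geqslant s\text{ and all }j .
$$
The gates are the following, where $1\leqslant r\leqslant2M-1$, $1\leqslant j\leqslant m$ and $1\leqslant i\leqslant M$.
$$
\begin{array}{c|c|l}
\text{gate }\gamma & a_\gamma & \text{guards}\\ \hline
\varphi_{r,j} & -c_{r,j} & \xi_r\in U_j(p)\\
\sigma_{2i-1} & -h & (\mathrm G_{2i-1}),\text{ and }w_i>w_l+1\text{ for all }l\neq i\\
\sigma_{2i} & w_i & (\mathrm G_{2i})
\end{array}
$$
We take $R=R_0(p+1)$, with an integer $R_0$ so large that $R\geqslant|\ell(0)|+2$ for all guards $\ell$ and all $p\in\NN$.

\paragraph{Alarms.}
These are the constraints
$$
-1\pm Kz_2\leqslant0\qquad\text{and}\qquad\gamma+\ell\pm Kz_2\leqslant0,
$$
with both signs, for each gate $\gamma$ and each guard $\ell$ of $\gamma$.

\paragraph{Walls.}
These are the constraints
$$
\omega_i:=h+w_i+K\scal{\nu_i}{z}\leqslant0\qquad(1\leqslant i\leqslant M).
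$$

Let $f_p$ be the objective plus the indicator function of the feasible set, and let $T=\Prox_{f_p}$. The origin is feasible. On the feasible set the objective is nonnegative, and it vanishes exactly when $u=0$. Thus $f_p$ is a rational quadratic program, and
\begin{equation}\label{e:fix}
0\in\Fix T\subseteq\{0\}\times\RR^2 .
\end{equation}
We record two properties of feasible points. First, adding the two alarms that belong to a guard shows that
\begin{equation}\label{e:guard}
\text{if a gate is active and no alarm is active, then all guards of that gate hold.}
\end{equation}
Second, $\omega_l-\omega_i=w_l-w_i+(l-i)M^{-2}Kz_2$ and $K|z_2|\leqslant1$. Therefore
\begin{equation}\label{e:select}
w_i>w_l+1\quad\Rightarrow\quad\omega_l<\omega_i .
\end{equation}
From now on, $\psi[n]$ denotes the value of a variable or function $\psi$ at the point $x_n$ of the sequence under discussion.

\subsection{Orbits when $p\notin H$}

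\begin{lemma}\label{l:no}
Let $p\notin H$, $x_n=T^nx_0$ and $N\geqslant1$. Suppose that no alarm is active at any of the times $1,\dots,N$, and that at most one wall is active at time $1$. Then there is an index $i$ such that no wall other than $\omega_i$ is active at any of the times $1,\dots,N$.
\end{lemma}

\begin{proof}
We consider activity only at the times $1,\dots,N$. At these times the alarms do not contribute to \eqref{e:kkt}.

\emph{Step 1: at most one of the gates $\sigma_1,\dots,\sigma_{2M}$ is ever active.}
Suppose that $\sigma_s$ and $\sigma_{s'}$ are each active at some time, with $s<s'$. By \eqref{e:guard}, every flag $c_{s,j}$ takes both signs. By \eqref{e:kkt}, $c_{s,j}[n-1]=2c_{s,j}[n]$ unless $\varphi_{s,j}$ is active at time $n$. So each $\varphi_{s,j}$ is active at some time $n_j$, and $\xi_s[n_j]\in U_j(p)$ by \eqref{e:guard}. Apart from alarms, only sign constraints involve $\xi_s$. Hence, coordinatewise,
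$$
y_s[n]=y_s[n-1]/2,\qquad t_s[n]=\max\{t_s[n-1]-1,0\}.
$$
All coordinates of $t_s$ are positive at time $\max_jn_j$, so $\xi_s[n]=F^n\xi_s[0]$ up to that time. Proposition~\ref{p:visit} gives $p\in H$, a contradiction.

\emph{Step 2: if $n\geqslant2$ and no $\sigma_s$ with $s$ odd is active at time $n$, then every wall active at time $n$ is active at time $n-1$.}
For every $n\in\{2,\dots,N\}$ and every $l$ we have
\begin{equation}\label{e:w}
w_l[n-1]\geqslant2w_l[n],\quad\text{with equality if $\omega_l$ and $\sigma_{2l}$ are inactive at time $n$.}
\end{equation}
Indeed, by \eqref{e:kkt}, $w_l[n-1]-2w_l[n]$ is the sum of the multipliers of $\omega_l$ and $\sigma_{2l}$ minus the multiplier of the sign constraint. If $w_l[n]>0$, the last multiplier vanishes. If $w_l[n]=0$, the inequality follows from the feasibility of $x_{n-1}$. If the first two multipliers vanish, the reverse inequality holds as well.

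Under the hypothesis of Step 2, the same argument gives $h[n-1]\geqslant2h[n]$. Moreover, $z[n-1]-z[n]$ is a nonnegative combination of $\nu_1,\dots,\nu_M$, and these vectors have positive inner products. Thus $\omega_l[n]\leqslant\omega_l[n-1]\leqslant0$ for every $l$, which proves Step 2.

\emph{Step 3: conclusion.}
If no $\sigma_s$ with $s$ odd is ever active, Step 2 proves the lemma. Otherwise, by Step 1, some $\sigma_{2i-1}$ is the only one of the $\sigma_s$ that is ever active. Let $n^*$ be the last time at which it is active. We claim that
\begin{equation}\label{e:lead}
(\forall l\neq i)\quad w_i[n]>w_l[n]+1
\end{equation}
for $1\leqslant n\leqslant n^*$. For $n=n^*$ this follows from \eqref{e:guard}. Suppose it holds for some $n\geqslant2$, and let $l\neq i$. Then $\omega_l$ is inactive at time $n$ by \eqref{e:select}, and so is $\sigma_{2l}$. By \eqref{e:w},
$$
w_i[n-1]-w_l[n-1]\geqslant2(w_i[n]-w_l[n])>1 .
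$$
This proves the claim. By \eqref{e:select} and \eqref{e:lead}, only $\omega_i$ can be active up to time $n^*$. By Step 2, the same is true afterwards.
\end{proof}

\subsection{An orbit when $p\in H$}

\begin{lemma}\label{l:yes}
Let $p\in H$. There are an orbit $x_n=T^nx_0$, an integer $\tau\geqslant2$ and a number $\mu>0$ such that the following hold for all $n\geqslant1$ and $1\leqslant i\leqslant M$:
\begin{enumerate}
\item Every alarm has value at most $-\mu$ at time $n$.
\item If $n\neq(2i-1)\tau$, then $\omega_i[n]\leqslant-\mu$.
\item If $n=(2i-1)\tau$, then $\omega_i[n]=0$ and $z[n]\neq z[n-1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\xi$ and $n_1,\dots,n_m$ from Proposition~\ref{p:visit}(iii). After moving $\xi$ along its orbit, we can choose $\tau$ with $1\leqslant n_j<\tau$ for all $j$. Assign a time $n_\gamma$ to each gate: $r\tau+n_j$ to $\varphi_{r,j}$, and $s\tau$ to $\sigma_s$. We construct a sequence satisfying \eqref{e:kkt} in which each gate $\gamma$ is active exactly at time $n_\gamma$, with a multiplier $\lambda_\gamma>0$. The wall $\omega_i$ will be active exactly at time $(2i-1)\tau$, with a small multiplier $\lambda>0$. Below, $\mathbf 1_{n<n'}$ is $1$ if $n<n'$ and $0$ otherwise.

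\emph{Step 1: the variables $\xi_r$, $c_{r,j}$, $w_i$ and $z$.}
Let $\xi_r[n]$ be $F^{n-r\tau}\xi$ with its drifting coordinates replaced by their positive parts. Let $c_{r,j}[n]=-2^{-n}$ for $n<r\tau+n_j$, and $c_{r,j}[n]=2^{-n}$ otherwise. Let $w_i[n]=0$ for $n\geqslant2i\tau$, and
$$
w_i[n]=(M+1-i)\,2^{2M\tau-n}+\lambda\,2^{(2i-1)\tau-1-n}\,\mathbf 1_{n<(2i-1)\tau}\qquad(n<2i\tau).
$$
Put $W:=\max_{i,n}w_i[n]$ and
$$
z[n]=-\frac{2W+3}{K}\,(1,0)-K\lambda\sum_{\substack{1\leqslant i\leqslant M\\(2i-1)\tau\leqslant n}}\nu_i .
$$
These components satisfy \eqref{e:kkt}, with $\lambda_\gamma=2^{2-n_\gamma}$ for $\gamma=\varphi_{r,j}$ and $\lambda_\gamma=w_i[2i\tau-1]$ for $\gamma=\sigma_{2i}$.

For $\lambda=0$ we have $z_2\equiv0$, and the guards of each gate $\gamma$ hold at time $n_\gamma$. Indeed, $\xi_r[r\tau+n_j]=F^{n_j}\xi\in U_j(p)$, and $(\mathrm G_s)$ holds at time $s\tau$. At time $(2i-1)\tau$ we have $w_i-w_l\geqslant2^\tau>1$ for $l\neq i$. By continuity, we can fix $\lambda\in(0,1/(2MK^2)]$ such that
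\begin{equation}\label{e:margin}
\ell[n_\gamma]+K|z_2[n_\gamma]|<0\quad\text{for every gate $\gamma$ and every guard $\ell$ of $\gamma$.}
\end{equation}
Since $0<\scal{\nu_l}{\nu_i}\leqslant2$ for $1\leqslant i,l\leqslant M$, we have for all $n$ and all such $l$
\begin{equation}\label{e:zbounds}
K|z_2[n]|\leqslant\tfrac12,\qquad -2W-4\leqslant K\scal{\nu_l}{z[n]}\leqslant-2W-3 .
\end{equation}

\emph{Step 2: the variable $h$.}
Put $h[0]=0$. At the times $n=(2i-1)\tau$ define $h[n]$ by $\omega_i[n]=0$, and at all other times let $h[n]=h[n-1]/2$. At the former times, \eqref{e:zbounds} gives $W+3\leqslant h[n]\leqslant2W+4$. At the latter times, it follows that $0\leqslant h[n]\leqslant W+2$, so every wall has value at most $(W+2)+W-(2W+3)=-1$. At time $n=(2i-1)\tau$, the walls other than $\omega_i$ are negative by \eqref{e:select}, whose proof used only $K|z_2|\leqslant1$. The $h$-component of \eqref{e:kkt} holds at that time with
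$$
\lambda_{\sigma_{2i-1}}=2h[n]-h[n-1]+\lambda>0 .
$$

\emph{Step 3: the variables $g_{\gamma,e}$.}
Fix a gate $\gamma$ and write $\rho=2^{n_\gamma-n}$. For $e=1,2,3$, equation \eqref{e:kkt} requires that $g_{\gamma,e}[n-1]-2^eg_{\gamma,e}[n]$ be $\lambda_\gamma$ for $n=n_\gamma$, and $0$ otherwise. This is satisfied by
$$
g_{\gamma,e}[n]=\beta_e\rho^e+\lambda_\gamma(\rho/2)^e\,\mathbf 1_{n<n_\gamma},\qquad
(\beta_1,\beta_2,\beta_3)=(R-a_\gamma[n_\gamma]-S,\ 2S,\ -S),
$$
for any $S\geqslant0$. With this choice,
$$
\gamma[n]=\eta_n-S\rho(1-\rho)^2,
$$
where $\eta_n$ does not depend on $S$, $\eta_{n_\gamma}=0$, and $\eta_n\to-R$. For each guard $\ell$ of $\gamma$, the value $\ell[n]$ does not depend on $S$ and tends to $\ell(0)\leqslant R-2$. Hence, beyond a time independent of $S$, the gate $\gamma$ and its alarms have value at most $-1$. At each of the finitely many remaining times $n\neq n_\gamma$ we have $\rho(1-\rho)^2>0$, so the same bound holds there once $S$ is large. At time $n_\gamma$ the gate is active, and its alarms are negative by \eqref{e:margin}.

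Thus $x_n$ is feasible and \eqref{e:kkt} holds for every $n\geqslant1$, so $x_n=Tx_{n-1}$. Item (iii) holds by construction. All the values in (i) and (ii) are negative, and all but finitely many are at most $-1/2$. This gives $\mu$.
\end{proof}

\section{Gap theorem}\label{s:gap}

\subsection{Auxiliary results}

We keep the notation of Section~\ref{s:program}. Call two orbits $x_n=(u[n],z[n])$ and $x_n'=(u'[n],z'[n])$ of $T$ \emph{matched up to time $N$} if the same alarms and walls are active at $x_n$ and $x_n'$ for each $n=1,\dots,N$. In that case, let $V_n\subseteq\RR^2$ be spanned by those $\nu_i$ for which $\omega_i$ is active at time $n$, together with $\nu_0$ if an alarm is active at time $n$. Put
$$
P_n:=P_{V_n^\perp},\qquad v_n:=z[n]-z'[n].
$$
The objective does not involve $z$, so \eqref{e:kkt} gives
\begin{equation}\label{e:step}
v_{n-1}-v_n\in V_n\qquad(1\leqslant n\leqslant N).
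\end{equation}

\begin{lemma}\label{l:pert}
There is a constant $\Lambda$, independent of $K$, $p$ and $N$, such that any two orbits matched up to time $N$ satisfy
$$
\|v_N-P_N\cdots P_1v_0\|\leqslant\frac{\Lambda}{K}\,\Delta,\qquad\text{where }\Delta:=\max_{1\leqslant n\leqslant N}\|u[n]-u'[n]\| .
$$
\end{lemma}

\begin{proof}
Every alarm or wall has the form $\psi(u)\pm K\scal{\nu_i}{z}$, where $\psi$ is $L$-Lipschitz with $L$ independent of $K$ and $p$. If it is active at time $n$, then $|\scal{\nu_i}{v_n}|\leqslant L\Delta/K$. There are finitely many subsets of $\{\nu_0,\dots,\nu_M\}$, so
$$
\|P_{V_n}v_n\|\leqslant L'\Delta/K
$$
for some $L'$ depending only on $L$ and $M$.

Discard the times with $V_n=\{0\}$, at which $v_n=v_{n-1}$. Group the remaining times into maximal consecutive blocks with the same $V_n$. By \eqref{e:step}, a block ending at time $n$ changes the current vector $v$ into $P_nv+P_{V_n}v_n$. Let $P^{(1)},\dots,P^{(J)}$ be the projections of the blocks. Then
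$$
v_N=P_N\cdots P_1v_0+\sum_{j=1}^JP^{(J)}\cdots P^{(j+1)}r_j,\qquad\|r_j\|\leqslant L'\Delta/K .
$$
Adjacent $P^{(j)}$ are distinct projections of rank at most one, taken from a finite set. So their product has norm at most some $\kappa<1$ depending only on $M$. The sum therefore has norm at most $(L'\Delta/K)\sum_{l\geqslant0}\kappa^{\lfloor l/2\rfloor}$. Take $\Lambda=2L'/(1-\kappa)$.
\end{proof}

The next lemma quantifies the familiar effect of projecting onto slowly turning lines; compare \cite{KKM}.

\begin{lemma}\label{l:fan}
The operator $E:=P_{\nu_M^\perp}\cdots P_{\nu_1^\perp}$ on $\RR^2$ satisfies $k(E)\geqslant M/(M+2)$.
\end{lemma}

\begin{proof}
Let $v=(0,1)$ and $\theta_i=\arctan(i/M^2)$ for $0\leqslant i\leqslant M$. For $i\geqslant1$, the line $\nu_i^\perp$ is obtained by rotating $\RR v$ through $\theta_i$, and $0<\theta_i-\theta_{i-1}\leqslant M^{-2}$. Hence
$$
\|Ev\|^2=\prod_{i=1}^M\cos^2(\theta_i-\theta_{i-1})\geqslant1-\frac1{M^3},\qquad
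\|v-Ev\|^2\geqslant\sin^2\theta_M\geqslant\frac1{2M^2}.
$$
If $E$ is $\alpha$-averaged, then \eqref{e:ave} yields $(1-\alpha)/\alpha\leqslant2/M$.
\end{proof}

\subsection{Gap theorem and its consequences}

\begin{theorem}[gap theorem]\label{t:gap}
Let $\eps\in(0,1/4)$ and let $H\subseteq\NN$ be recursively enumerable. There exist a dimension $d$, a diagonal matrix $Q$ with diagonal entries in $\{0,1,3,7\}$, a vector $q\in\{0,1\}^d$, a rational matrix $A$ and rational vectors $b,b'$ such that, for every $p\in\NN$,
$$
f_p:=\tfrac12\scal{\cdot}{Q\,\cdot}+\scal{q}{\cdot}+\iota_{\{x\mid Ax\leqslant b+pb'\}}
$$
is a quadratic program minimized at $0$, and the following hold:
\begin{enumerate}
\item If $p\notin H$, then $k_\infty(f_p)\leqslant1/2+\eps$.
\item If $p\in H$, then $k_\infty(f_p)>1-\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an integer $M\geqslant2/\eps$. By Lemma~\ref{l:fan}, $E$ is not $(1-\eps)$-averaged, so
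$$
\delta:=\|E-\eps\Id\|-(1-\eps)>0 .
$$
Take $\Lambda$ from Lemma~\ref{l:pert}, and fix $K$ with $\Lambda/K<\min\{\eps,\delta\}$. The programs $f_p$ of Section~\ref{s:program} have the stated form. Let $T=\Prox_{f_p}$.

(i): Put $\alpha=1/2+\eps$, and let $\Pi(u,z):=(0,z)$. By \eqref{e:fix}, $\Pi T^N\to T_\infty$ pointwise. It therefore suffices to show that $\Pi T^N-(1-\alpha)\Id$ is $\alpha$-Lipschitz for each $N\geqslant1$. The cells of Lemma~\ref{l:cells} cut every segment into finitely many intervals. By continuity and the triangle inequality, we need only consider two points $x_0,x_0'$ in the same cell. Their orbits are matched up to time $N$.

Let $V=V_1+\dots+V_N$. Write $x_0-x_0'=e'+e''$, where $e'$ is the orthogonal projection of $x_0-x_0'$ onto $\{0\}\times V^\perp$. By \eqref{e:step}, the projection of $x_n-x_n'$ onto this subspace equals $e'$ for every $n\leqslant N$. Since $T$ is nonexpansive,
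$$
\|u[n]-u'[n]\|^2\leqslant\|x_n-x_n'\|^2-\|e'\|^2\leqslant\|e''\|^2 ,
$$
so $\Delta\leqslant\|e''\|$. Moreover, $(0,v_N)=e'+r$ with $r\in\{0\}\times V$. We claim that
\begin{equation}\label{e:r}
\|r\|\leqslant2\eps\|e''\| .
\end{equation}

\emph{Case 1: $V\neq\RR^2$.} Each $V_n$ is $\{0\}$ or $V$, so $P_N\cdots P_1=P_{V^\perp}$. Lemma~\ref{l:pert} gives \eqref{e:r}.

\emph{Case 2: $V_n=\RR^2$ for some $n$.} Then $e'=0$ and $P_N\cdots P_1=0$. Again Lemma~\ref{l:pert} gives \eqref{e:r}.

\emph{Case 3: $V=\RR^2$, but no $V_n$ equals $\RR^2$.} Then $e'=0$, and at most one wall is active at time $1$. Some wall is active at some time, since otherwise $V\subseteq\RR\nu_0$. Some alarm is active at some time, since otherwise Lemma~\ref{l:no} would give $\dim V\leqslant1$. Hence, after deleting the identity factors from $P_N\cdots P_1$, the factor $P_{\nu_0^\perp}$ stands next to a factor $P_{\nu_i^\perp}$ with $i\geqslant1$. Their product has norm $|\scal{\nu_0}{\nu_i}|/\|\nu_i\|\leqslant1/M\leqslant\eps$. As $\|v_0\|\leqslant\|e''\|$, Lemma~\ref{l:pert} gives \eqref{e:r}.

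Now
$$
\Pi T^Nx_0-\Pi T^Nx_0'-(1-\alpha)(x_0-x_0')=\alpha e'+\big(r-(1-\alpha)e''\big).
$$
The two terms on the right are orthogonal. By \eqref{e:r}, the second has norm at most $(2\eps+1-\alpha)\|e''\|=\alpha\|e''\|$. So the sum has norm at most $\alpha\|x_0-x_0'\|$, as required.

(ii): Take the orbit of Lemma~\ref{l:yes}. Let $x_0'=x_0-(0,v_0)$, where $v_0\neq0$ is a small vector at which $E-\eps\Id$ attains its operator norm. We have $\|x_n-x_n'\|\leqslant\|v_0\|$ for all $n$. For sufficiently small $v_0$, Lemma~\ref{l:yes}(i) and (ii) show that no alarm is ever active along the second orbit, and that $\omega_i$ can be active only at time $n=(2i-1)\tau$. At that time $z'[n]\neq z'[n-1]$, by Lemma~\ref{l:yes}(iii) and continuity. So \eqref{e:kkt} forces $\omega_i$ to be active then.

The two orbits are thus matched up to every time $N$, and $P_N\cdots P_1=E$ for large $N$. By \eqref{e:fix} and Lemma~\ref{l:pert},
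$$
T_\infty x_0-T_\infty x_0'=(0,v_\infty)\quad\text{with}\quad\|v_\infty-Ev_0\|<\delta\|v_0\| .
$$
Hence $\|v_\infty-\eps v_0\|>(1-\eps)\|v_0\|$, and $T_\infty$ is not $(1-\eps)$-averaged.
\end{proof}

By Fact~\ref{f:SW}, the constant $3/4$ approximates $k_\infty(f)$ with error at most $1/4$. No algorithm has a smaller worst-case error.

\begin{corollary}\label{c:approx}
Let $0\leqslant\eta<1/4$. No algorithm returns, for every rational quadratic program $f$, a rational number within $\eta$ of $k_\infty(f)$. This remains true when $d,Q,q,A$ are fixed suitably, depending on $\eta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:gap} with $\eps<1/4-\eta$ and an undecidable recursively enumerable set $H$. The output for $f_p$ would exceed $3/4$ exactly when $p\in H$.
\end{proof}

\begin{remark}
The Moreau envelope $e_1f:=\min_y\{f(y)+\frac12\|y-\cdot\|^2\}$ is convex with $1$-Lipschitz gradient, and $\Prox_f=\Id-\nabla e_1f$; see \cite{BC}. Thus Theorem~\ref{t:gap} also describes gradient descent with unit step on the functions $e_1f_p$. The functions $f_p$ themselves are nonsmooth, their feasible sets are unbounded, and their dimension grows as $\eps\to0$. We make no claim about proximal operators of smooth functions or about bounded feasible sets.
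\end{remark}

\section{Sharpness of the gap theorem}\label{s:sharp}

In this section we examine the two ends of the gap and the role of the quadratic term. A Lipschitz map on $X$ is $\alpha$-Lipschitz if and only if its derivative has norm at most $\alpha$ almost everywhere. Consequently, every nonexpansive $S:X\to X$ satisfies
\begin{equation}\label{e:esssup}
k(S)=\operatorname*{ess\,sup}_{x\in X}k\big(DS(x)\big).
\end{equation}

\subsection{The endpoints}

For a finite set $\mathcal B$ of symmetric matrices with spectra in $[0,1]$, let $V(\mathcal B)$ be their common fixed space. Let $\mathcal S(\mathcal B)$ be the closure of the set of finite products of members of $\mathcal B$ in which every member occurs. By convention, $V(\varnothing)=X$ and $\mathcal S(\varnothing)=\{\Id\}$. Every element of $\mathcal S(\mathcal B)$ is the identity on $V(\mathcal B)$ and leaves $V(\mathcal B)^\perp$ invariant. The induction in the next proof goes back to Amemiya and Ando \cite{AA}. For related quantitative estimates on products of projections, see \cite{KKM}.

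\begin{lemma}\label{l:products}
With $V=V(\mathcal B)$, the following hold:
\begin{enumerate}
\item There is $\kappa<1$ such that $\|G|_{V^\perp}\|\leqslant\kappa$ for all $G\in\mathcal S(\mathcal B)$.
\item If the members of $\mathcal B$ are rational, then so are all members of $\mathcal S(\mathcal B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|\mathcal B|$, the empty case being trivial. Consider the compact sets
$$
\mathcal S':=\bigcup_{\mathcal B'\subsetneq\mathcal B}\mathcal S(\mathcal B'),\qquad
\mathcal D:=\{BG\mid B\in\mathcal B,\ G\in\mathcal S(\mathcal B\setminus\{B\})\}.
$$
Read a product containing every member of $\mathcal B$ from the right, and close a block as soon as all members have occurred in it. This writes the product as $G'D_l\cdots D_1$ with $l\geqslant1$, $G'\in\mathcal S'$ and $D_j\in\mathcal D$.

(i): Let $BG\in\mathcal D$ and $\|BGv\|=\|v\|$. Then $\|Gv\|=\|v\|$, so $v\in V(\mathcal B\setminus\{B\})$ by induction. Thus $Gv=v$ and $\|Bv\|=\|v\|$, whence $v\in V$. By compactness, the restrictions of the members of $\mathcal D$ to $V^\perp$ have norm at most some $\kappa<1$. The bound passes to the products and to their limits.

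(ii): Take a convergent sequence of products. If $l$ is constant along a subsequence, the limit belongs to $\mathcal S'\mathcal D^l$ and is rational by induction. Otherwise $l\to\infty$, and the limit is the rational matrix $P_V$.
\end{proof}

\begin{theorem}[the upper endpoint]\label{t:alg}
Every quadratic program $f$ on $\RR^d$ satisfies $k_\infty(f)<1$. If $f$ is rational, then $k_\infty(f)$ is an algebraic number of degree at most $d$.
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the union of the sets $\mathcal S(\mathcal B)$, where $\mathcal B$ runs over all sets of matrices $B_I$. If $V(\mathcal B)=X$, then $\mathcal S(\mathcal B)=\{\Id\}$. Otherwise, \eqref{e:ave} gives
$$
k(G)=\max\left\{\frac{\|v-Gv\|^2}{\|v-Gv\|^2+\|v\|^2-\|Gv\|^2}\ \middle|\ v\in V(\mathcal B)^\perp,\ \|v\|=1\right\}
$$
for $G\in\mathcal S(\mathcal B)$. Here $\|v\|^2-\|Gv\|^2\geqslant1-\kappa^2$ by Lemma~\ref{l:products}(i). So $k$ is continuous and less than $1$ on each $\mathcal S(\mathcal B)$, and $k(\mathcal S)$ is a compact subset of $[0,1)$. If $f$ is rational, Lemma~\ref{l:products}(ii) shows that the maximum is a generalized eigenvalue of two rational quadratic forms, the second one positive definite, in at most $d$ variables. Thus every member of $k(\mathcal S)$ is then algebraic of degree at most $d$.

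It remains to show that $k_\infty(f)\in k(\mathcal S)$. Let $T=\Prox_f$. Boundaries of convex sets have measure zero, so almost every $x$ is interior to its cell for every $N$. For such $x$, we have $DT^N(x)=B_{I_N}\cdots B_{I_1}$ with $I_n=I(T^nx)$. Apply Lemma~\ref{l:products}(i) to the set of factors that occur infinitely often. It shows that these products converge to some $G(x)\in\mathcal S$. Since $T^N\to T_\infty$ locally uniformly, dominated convergence identifies $G$ as the weak derivative of $T_\infty$. Now use \eqref{e:esssup} and the compactness of $k(\mathcal S)$.
\end{proof}

\begin{fact}\label{f:decide}
The first-order theory of $(\RR,0,1,+,\cdot,<)$ is decidable \emph{\cite{Tarski}}. So is the first-order theory of $(\RR,0,1,+,<)$ with a predicate for $\ZZ$ \emph{\cite{Weis}}.
\end{fact}

\begin{corollary}[the decidable thresholds]\label{c:threshold}
Fix $\alpha\in(0,1]$. The problem of determining whether $(\Prox_f)_\infty$ is $\alpha$-averaged, given a rational quadratic program $f$, is decidable if and only if $\alpha\leqslant1/2$ or $\alpha=1$.
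\end{corollary}

\begin{proof}
For $1/2<\alpha<1$, apply Theorem~\ref{t:gap} with a small $\eps$ and an undecidable $H$. For $\alpha<1/2$ and for $\alpha=1$, the answer does not depend on $f$, by Fact~\ref{f:SW}. For $\alpha=1/2$, we must decide whether $T_\infty=P$, where $T=\Prox_f$ and $P=P_{\Fix T}$. This is equivalent to $PT=P$. Indeed, one implication follows from $T_\infty T=T_\infty$. For the other, $PT^n=P$ for all $n$ gives $T_\infty=PT_\infty=P$. The identity $PT=P$ is a first-order sentence over the real field, so Fact~\ref{f:decide} applies.
\end{proof}

\subsection{Linear programs}

If $Q$ is positive definite, then $(\Prox_f)_\infty$ is constant and $k_\infty(f)=1/2$. The opposite extreme $Q=0$ is less obvious.

\begin{theorem}[linear programs]\label{t:lp}
There is an algorithm that computes the algebraic number $k_\infty(f)$ exactly for every rational linear program $f$.
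\end{theorem}

\begin{proof}
Let $T=\Prox_f$. For $x\in C$, let $v(x)$ be the element of least norm in
$$
\partial f(x)=q+\operatorname{cone}\{\nabla\gamma\mid\gamma\in I(x)\}.
$$
All these vectors lie in a computable finite set $\mathcal V$ of rational vectors. Put $J=|\mathcal V|$. For $x\in C$ we have $e:=x-Tx\in\partial f(Tx)$, and monotonicity of $\partial f$ gives $\scal{v(x)-e}{e}\geqslant0$. Therefore
$$
\|v(Tx)\|\leqslant\|e\|\leqslant\|v(x)\|,
$$
and equality throughout forces $v(Tx)=e=v(x)$. So every orbit, from time $1$ on, splits into at most $J$ runs. Within each run, consecutive points differ by a fixed member of $\mathcal V$. In the last run this vector is $0$, because the orbit converges.

The set $C_v:=\{w\mid Tw=w-v\}$ is convex, being the fixed point set of the nonexpansive map $T+v$. It follows that $T_\infty x=y$ if and only if there are $n_j\in\NN$ and $v_j\in\mathcal V$, for $1\leqslant j\leqslant J$, such that the points
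$$
x^0=x,\qquad x^j=Tx^{j-1}-n_jv_j
$$
satisfy $x^J=y=Ty$, and both $Tx^{j-1}$ and $x^j+v_j$ lie in $C_{v_j}$ whenever $n_j\geqslant1$. Together with \eqref{e:kkt}, this defines the graph of $T_\infty$ by an explicit formula in the second theory of Fact~\ref{f:decide}.

Fix the $n_j$, the $v_j$ and the active sets $I_j=I(Tx^{j-1})$. The corresponding points $x$ form a convex set, on which $T_\infty$ is affine with linear part $B_{I_J}\cdots B_{I_1}$. Countably many such sets cover $X$. By \eqref{e:esssup}, $k(T_\infty)$ is therefore the largest $k(G)$ among those products $G=B_{I_J}\cdots B_{I_1}$ for which
$$
T_\infty x-T_\infty x'=G(x-x')\quad\text{for all $x,x'$ in some nonempty open cube.}
$$
There are finitely many products of this length, and for each one this condition is decidable by Fact~\ref{f:decide}. Each $k(G)$ is computable by the eigenvalue formula in the proof of Theorem~\ref{t:alg}.
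\end{proof}

\end{document}
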